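# Synchronization and the Slowest Rate of Hannan Consistency in Finite-State Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study prediction with expert advice in a known deterministic system with finitely many states and actions, where the forecaster and each expert carry their own state. Outcomes and advice are fixed in advance and fully observed, and the forecaster does not know the time horizon. Algorithms for such problems typically assume that the forecaster can synchronize with an expert from a different state. We prove that a form of this assumption is necessary and sufficient for Hannan consistency against finite classes of experts. For regular rates polynomially larger than $\sqrt n$, the attainable regret rates are exactly the attainable costs of synchronization. Our main result is that learning cannot be arbitrarily slow. Suppose that, for every outcome sequence, at most $w\ge3$ states are reachable at any one time. If some forecaster has sublinear expected regret against two experts on each individual input, then regret $O\big(n/\sqrt{\log^{(w-2)}n}\big)$ is attainable uniformly over inputs, against any fixed number of experts. Here $\log^{(k)}$ is the $k$-fold iterated logarithm. For every $w\ge3$ we construct a system for which this rate is optimal.

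**Keywords:** on-line learning, prediction with expert advice, losses with memory, Hannan consistency, synchronization

## 1. Introduction

In the classical problem of prediction with expert advice, a forecaster repeatedly chooses an action and tries to lose little more than the best of $N$ experts. With bounded losses, a regret of order $\sqrt{n\ln N}$ can be guaranteed over $n$ rounds, see Cesa-Bianchi and Lugosi (2006). The proof uses the fact that a forecaster who takes the action of an expert also suffers the loss of that expert.

This fails when actions change a *state* on which later losses depend. György, Lugosi, and Ottucsák (2010) met the difficulty in sequential bin packing, where the state is the free space in the open bin. They showed that following an expert from the wrong state costs at most 2, however long one follows it. This *synchronization* property gives sublinear regret against any finite class of experts, and they observed that the method applies to other control problems with the same property.

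Their work suggests two questions about control problems in general. Is synchronization necessary for learning? And if learning is possible, how slow can it be? We answer both for all known deterministic systems with finitely many states and actions. The outcomes may range over an arbitrary set. The adversary is oblivious, information is full, and the forecaster is not told the horizon, as in the definition of Hannan consistency.

We start from a weak requirement. A system is *learnable* if some forecaster has expected regret at most $o(n)$ against two experts on each individual input, with no uniformity over inputs. We show that this holds if and only if there is a set of states in which the forecaster can remain forever, and from which it can track any expert at sublinear cost. The equivalence is quantitative. For example, if $1/2<\beta<1$, then expected regret $O(n^\beta)$ is attainable if and only if an expert can be tracked for $m$ rounds at cost $O(m^\beta)$.

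The answer to the second question involves the *width* of the system, the largest number of states that different action sequences can reach at the same time on the same outcomes. Every learnable system of width at most $w$, where $w\ge3$, admits regret
$$
O\Bigg(\frac{n}{\sqrt{\underbrace{\log\log\cdots\log}_{w-2}\,n}}\Bigg)
$$
against any fixed number of experts, and some learnable system of width at most $w$ admits nothing better. Thus each additional unit of width costs exactly one more logarithm. In particular, no finite-state system has an optimal rate such as $n/\log^* n$. For width at most two, learnability implies regret $O(\sqrt n\ln^2 n)$.

The main obstacle is that learnability says nothing about how a good forecaster operates. It need not imitate any expert, and it may never reach the state of the best one. We first obtain a tracking strategy as a fixed point, by making a forecaster compete with a copy of itself. We then bound the cost of tracking by induction on the width. If the state of the expert can often be reached, random exploration eventually finds it. If it cannot, the forecaster is confined to a narrower system, and any persistent disadvantage there could be repeated by the adversary to produce linear regret.

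Sufficient conditions for learning with states are known in many models. They include bounded memory (Merhav et al., 2002), bounded movement costs (Blum and Burch, 2000), and mixing (Even-Dar et al., 2009; Abbasi-Yadkori et al., 2013). For bounded synchronization cost, forecasters that rarely switch give regret of order $\sqrt{n\ln N}$ (Kalai and Vempala, 2005; Geulen et al., 2010). Closest to our model is the work of Emek et al. (2020), who introduced randomized *chasing oracles* for deterministic systems with adversarial transitions and proved that they suffice for vanishing regret. Our trackers are a variant of their oracles. Their reduction charges the same cost for every switch, which turns a chasing cost $n^\beta$ into regret of order $n^{(1+\beta)/2}$.

Converse results are scarcer. Bhatia and Sridharan (2020) give general minimax upper bounds, with matching lower bounds for certain classes of problems. Xu (2026) proves that control of a known linear system is equivalent to a problem with switching costs, assuming among other things unconstrained inputs and convex Lipschitz costs. Nearly linear rates appear in Feige et al. (2014), where they are caused by bandit feedback. We know of no earlier rate that holds for all learnable finite-state systems.

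The following example shows that copying the expert is not always the right way to synchronize.

**Example 1** *There are two states. In state 0 the forecaster predicts a bit and pays 1 for a mistake. It moves to state 1 when it correctly predicts a 1. State 1 is absorbing and has no losses. Copying an expert who is in state 1 may cost $m$ over $m$ rounds, while predicting 1 with probability $1/\sqrt m$ costs at most $2\sqrt m$ in expectation. In Section 6 we obtain the slowest learnable systems by letting the adversary undo such progress, at a small risk of making it permanent.*

Section 2 gives the definitions. Section 3 shows that synchronization is necessary, and Section 4 bounds its cost. Section 5 converts this bound into regret bounds and contains the main theorem. Section 6 gives the matching lower bound.

## 2. Setup

A *system* consists of a finite state set $\mathcal S$, an initial state $s_0$, a finite action set $\mathcal A$, an arbitrary nonempty outcome set $\mathcal X$, a transition function $\delta(s,a,x)\in\mathcal S$, and a loss function $\ell(a,x\mid s)\in[0,1]$. All of these are known to the forecaster. The game is described in Figure 1. Sequential bin packing with item sizes in $\{1/q,2/q,\dots,1\}$ is an example.

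> **CONTROL WITH EXPERT ADVICE**
>
> **Initialization:** $\widehat s_0=s_{1,0}=\dots=s_{N,0}=s_0$.
>
> For each round $t=1,2,\dots$,
>
> (a) the experts announce actions $f_{1,t},\dots,f_{N,t}\in\mathcal A$;
>
> (b) the forecaster chooses $I_t\in\mathcal A$, possibly at random;
>
> (c) the outcome $x_t\in\mathcal X$ is revealed;
>
> (d) the forecaster loses $\ell(I_t,x_t\mid\widehat s_{t-1})$ and moves to $\widehat s_t=\delta(\widehat s_{t-1},I_t,x_t)$, while expert $i$ loses $\ell(f_{i,t},x_t\mid s_{i,t-1})$ and moves to $s_{i,t}=\delta(s_{i,t-1},f_{i,t},x_t)$.

Figure 1: The protocol.

The outcomes and the advice together form the *input*, which is fixed before the game. Let $\widehat L_n$ and $L_{i,n}$ be the cumulative losses of the forecaster and of expert $i$. The regret is $R_n=\widehat L_n-\min_iL_{i,n}$. A forecaster is *Hannan consistent* if $\limsup_n R_n/n\le0$ almost surely on every input (Hannan, 1957). The system is *learnable* if some forecaster for two experts satisfies $\limsup_n\mathbb ER_n/n\le0$ on every input.

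For an outcome sequence, put $\mathcal S_0=\{s_0\}$ and
$$
\mathcal S_t=\{\delta(s,a,x_t):s\in\mathcal S_{t-1},\ a\in\mathcal A\}.
$$
The *width* is the largest value of $|\mathcal S_t|$ over all times and outcome sequences.

It is convenient to record $\mathcal S_t$ in the state. We therefore replace $\mathcal S$ by the set of pairs $(s,T)$, where $T$ is a possible value of some $\mathcal S_t$ and $s\in T$. This changes neither the game nor the width. Write $s\sim g$ if two of the new states have the same second coordinate, and call the equivalence classes *layers*. No layer is larger than the width, and two properties are immediate:

- If $s\sim g$, then $\delta(s,a,x)\sim\delta(g,a',x)$ for all $a,a',x$.
- If some action sequence leads from $s_0$ to $s$ under $x_1,\dots,x_t$, then every $g\sim s$ is reached by some action sequence under the same outcomes.

Next we define synchronization. Given $K\subseteq\mathcal S$, an action $a$ is *safe* at $s\in K$ if $\delta(s,a,x)\in K$ for all $x$. The set $K$ is a *core* if it contains $s_0$ and each of its states has a safe action.

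For $s\in K$ and $g\sim s$, a *tracker from $s$ to $g$* is a forecaster that starts in $s$, takes only safe actions, and receives advice from one expert who starts in $g$. The expert may leave $K$. We write $D_m$ for the loss of the tracker minus that of the expert over the first $m$ rounds, and call it the *excess loss*.

The system is *weakly synchronizable* if it has a core $K$ such that, for all $s\in K$ and $g\sim s$, some tracker from $s$ to $g$ satisfies $\limsup_m\mathbb ED_m/m\le0$ on every input. It is *synchronizable at rate $\rho$* if the core and the trackers can be chosen so that $\mathbb ED_m\le C\rho(m)$ for a constant $C$, all $m\ge1$, and all inputs.

Finally we introduce the rates. For $y\ge1$, let $\Lambda_0(y)=y$ and $\Lambda_{k+1}(y)=1+\ln\Lambda_k(y)$. Put
$$
\rho_1(n)=1,\qquad \rho_j(n)=\frac{n}{\sqrt{\Lambda_{j-2}(n)}}\quad(j\ge2).
$$
Each $\Lambda_k$ is nondecreasing and at least 1. Induction on $k$ gives, for $c,y\ge1$,
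$$
\Lambda_{k+1}(y)=\Lambda_k(1+\ln y),\qquad \Lambda_k(cy)\le c\,\Lambda_k(y),\qquad \Lambda_{k+1}(cy)\le(1+\ln c)\Lambda_{k+1}(y). \tag{1}
$$
In particular, $\rho_j(n)/\sqrt n$ is nondecreasing for $j\ge2$.

A function $\rho:[1,\infty)\to[1,\infty)$ is *regular* if $\rho(n)/n$ is nonincreasing and there are $\beta\in(1/2,1)$ and $C$ such that
$$
\rho(m)\le C(m/n)^\beta\rho(n)\qquad\text{for all }1\le m\le n. \tag{2}
$$
The powers $n^\beta$ with $1/2<\beta<1$ are regular. By (1), so is $\rho_j$ for $j\ge3$, with $\beta=3/4$ and $C=\sqrt2$.

## 3. Necessity of Synchronization

Small expected regret may result from large gains cancelling large losses, so it need not survive conditioning on the state of the forecaster. The next lemma removes this cancellation. Its fixed-point argument is similar in spirit to the one Blum and Mansour (2007) use for swap regret, but here the fixed point is an entire strategy.

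Fix a probability distribution $\pi$ that gives positive mass to every finite word $u$ over $\mathcal A$. For an action sequence $f$, let $f^u$ be $f$ with its first $|u|$ actions replaced by $u$. When the outcome sequence $x$ is fixed, $L_n(f)$ denotes the cumulative loss of $f$ started from $s_0$.

**Lemma 1** *Let $G$ be a forecaster for two experts, and let $r_n(x,f,f')$ be its expected regret on outcomes $x$ and advice $f,f'$. There is a forecaster $F$ for one expert whose random action sequence $J$ satisfies, for every input $(x,f)$ and every $n$,*
$$
\sum_u\pi(u)\,\mathbb E\big(L_n(J)-L_n(f^u)\big)^+=\sum_u\pi(u)\,\mathbb E\,r_n(x,f^u,J). \tag{3}
$$

**Proof** Represent a forecaster for one expert by the probabilities
$$
F(a_1,\dots,a_t\mid f_1,\dots,f_t;\,x_1,\dots,x_{t-1})
$$
of its finite action sequences. The only constraints are that these are probability distributions and that summing over $a_t$ gives the corresponding probability for $t-1$. Hence the forecasters form a nonempty compact convex subset of a product of unit intervals.

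Define a forecaster $\Psi(F)$ as follows. It draws $u$ from $\pi$ and simulates $F$ independently, obtaining actions $J$. It gives $f^u$ and $J$ to $G$ as advice, and plays the actions of $G$. Each coordinate of $\Psi(F)$ is a finite linear combination of coordinates of $F$, so $\Psi$ is affine and continuous. By the Markov–Kakutani theorem, a continuous affine self-map of a nonempty compact convex set in a Hausdorff topological vector space has a fixed point (Dunford and Schwartz, 1958, Theorem V.10.6).

Let $F=\Psi(F)$. Equating the expected losses of the two sides gives
$$
\mathbb EL_n(J)=\sum_u\pi(u)\,\mathbb E\Big[\min\{L_n(f^u),L_n(J)\}+r_n(x,f^u,J)\Big],
$$
which rearranges to (3). ■

**Theorem 2** *Every learnable system is weakly synchronizable. Moreover, let $\rho\ge1$ be such that $\rho(n)/n$ is nonincreasing. If some forecaster for two experts has $\mathbb ER_n\le C\rho(n)$ for all $n$ and all inputs, then the system is synchronizable at rate $\rho$.*

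**Proof** Apply Lemma 1 to the given forecaster. Let $K$ consist of $s_0$ and all states that $F$ reaches with positive probability on some input. Any action that $F$ takes with positive probability is safe, because its probability does not depend on the outcome of the current round. Thus $K$ is a core.

Fix $s\in K$ and $g\sim s$. Choose $t$ rounds of input, and a sequence of $t$ actions that leads to $s$ and that $F$ plays with probability $p>0$. Choose a word $u$ of length $t$ that leads to $g$ under the same outcomes. The continuation of $F$, conditioned on having played the chosen actions, is a tracker from $s$ to $g$.

Append any input of this tracker to the chosen $t$ rounds, and call the result $(x,f)$. After round $t$, the sequence $f^u$ has the same states and losses as the expert being tracked. On the conditioning event, therefore, $D_m\le t+L_{t+m}(J)-L_{t+m}(f^u)$. All terms on the left of (3) are nonnegative, so
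$$
\mathbb ED_m\le t+\frac1{p\,\pi(u)}\sum_v\pi(v)\,\mathbb E\,r_{t+m}(x,f^v,J).
$$
We have $r_n/n\le1$, and $\limsup_n r_n(x,f^v,J)/n\le0$ for every $v$ and every value of $J$. Fatou's lemma proves the first statement. For the second, use $\rho(t+m)\le(t+1)\rho(m)$ and the fact that there are finitely many pairs $(s,g)$. ■

## 4. The Cost of Synchronization

In this section the system is weakly synchronizable, with a fixed core $K$. We replace its trackers, which come with no rate, by trackers with an explicit rate. Constants hidden in $O(\cdot)$ depend only on $|\mathcal S|$, $|\mathcal A|$ and the index of the rate.

For a nonempty set $B\subseteq K$ contained in one layer, let
$$
B\cdot x=\{\delta(s,a,x):s\in B,\ a\text{ is safe at }s\}.
$$
Form a directed graph whose vertices are the pairs $(B,g)$ with $g$ in the layer of $B$. For every action $f$ and outcome $x$, draw an edge from $(B,g)$ to $(B\cdot x,\delta(g,f,x))$. Let $V$ be the number of vertices.

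An input for a tracker from $s$ to $g$ defines a walk $(B_t,g_t)$ starting at $(\{s\},g)$. The expert is in state $g_t$, and $B_t$ is the set of states that the tracker can occupy. The walk does not depend on the actions of the tracker.

Define a *plan* at $(B,g)$ to be a starting state in $B$ together with a deterministic safe strategy. The following lemma is the key to the section. Inside a strongly connected component, the freedom to choose the starting state reduces the excess loss to a constant. Repeating a hard input is a familiar device in competitive analysis, see, for example, Mikkelsen (2016).

**Lemma 3** *At every vertex $(B,g)$ there is a randomized plan whose expected excess loss is at most $V$ on every finite input whose walk from $(B,g)$ stays in the strongly connected component of $(B,g)$.*

**Proof** Let $Z$ be a finite set of nonempty inputs of this kind. Plans have only finitely many behaviors on $Z$. Suppose that no randomized plan has the required property on all of $Z$. By von Neumann's minimax theorem, there is a distribution on $Z$ under which every plan has expected excess loss greater than $V$.

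Extend each member of $Z$ by at most $V-1$ rounds so that its walk returns to $(B,g)$. This lowers the excess loss by at most $V-1$. We obtain a random word of bounded length on which every plan has expected excess loss at least 1.

Concatenate independent copies of this word, and let $\tau_k$ be the time at which the $k$-th copy ends. Give the resulting input to the tracker from some $s\in B$ to $g$ provided by weak synchronizability. At the start of each copy, the expert is in $g$ and the tracker is in $B$. Given the past, the tracker acts during this copy as a randomized plan that is independent of the copy. Hence $\mathbb ED_{\tau_k}\ge k$.

On the other hand, $1\le\tau_k/k\le c$ for a constant $c$. For every realization of the input we thus have
$$
\limsup_{k\to\infty}\frac1k\,\mathbb E[D_{\tau_k}\mid\text{input}]\le0,
$$
and these ratios are at most $c$. Fatou's lemma gives a contradiction.

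So every finite $Z$ admits a suitable randomized plan. Represent randomized plans by the probabilities of starting states and finite action sequences, as in Lemma 1. They form a compact set, and each input imposes a closed condition. The finite intersection property completes the proof. ■

We now set up the induction. Call an input *$j$-narrow up to time $m$* if $g\in K$, the first $m$ actions of the expert are safe, and $|B_t\cup\{g_t\}|\le j$ for $0\le t\le m$. Consider the following statements, each made for all $s\in K$ and $g\sim s$.

- $(P_j)$ There is a tracker from $s$ to $g$ with $\mathbb ED_m=O(\rho_j(m))$ for every $m$ and every input that is $j$-narrow up to time $m$.
- $(Q_j)$ There is a tracker from $s$ to $g$ with $\mathbb ED_m=O(\rho_j(m))$ for every $m$ and every input with $|B_t|\le j$ for $0\le t\le m$.

The second statement places no restriction on the expert.

**Lemma 4** *For every $j\ge1$, $(P_j)$ implies $(Q_j)$.*

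**Proof** Start a new phase at time 0 and whenever the walk $(B_t,g_t)$ enters a new strongly connected component. There are at most $V$ phases, and they are determined by the input.

We simulate a virtual forecaster that is allowed to jump. At the start of each phase it draws the plan of Lemma 3 at the current vertex, jumps to the starting state of the plan, and follows the plan until the phase ends. Its state always belongs to $B_t$. Its expected excess loss in a phase is at most $V+1$, where the extra 1 covers the round that leaves the component.

At the start of each phase, the real forecaster starts the tracker of $(P_j)$ from its own state to the new state of the virtual forecaster. It uses the virtual actions as advice. This advice is safe. Moreover, both the virtual trajectory and all states safely reachable by the real forecaster lie in the sets $B_t$. If $|B_t|\le j$ up to time $m$, the input of this tracker is therefore $j$-narrow.

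The virtual trajectory does not depend on the randomization of the real forecaster. We may thus apply $(P_j)$ conditionally on that trajectory and on the earlier phases. Summing over phases gives $\mathbb ED_m\le V(V+1)+V\cdot O(\rho_j(m))$. ■

The next step produces the additional logarithm.

**Lemma 5** *For every $j\ge1$, $(Q_j)$ implies $(P_{j+1})$.*

**Proof** It suffices to construct, for each integer $M\ge1$, a tracker with $\mathbb ED_m=O(\rho_{j+1}(M))$ for all $m\le M$ on $(j+1)$-narrow inputs. Indeed, we can then restart from the current states with $M=1,2,4,\dots$. Narrowness is preserved at a restart, since the reachable sets can only become smaller. The bounds sum to $O(\rho_{j+1}(m))$ because $\rho_{j+1}(M)/\sqrt M$ is nondecreasing.

A tracker that is in the state of the expert may *merge*, that is, copy the advice from then on, replacing unsafe advice by any safe action. On a narrow input it incurs no further excess loss. Fix $m\le M$ and an input that is $(j+1)$-narrow up to time $m$, and disregard all later rounds.

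*The case $j\ge2$.* Divide time into blocks of length
$$
b=\lceil(1+\ln M)/c\rceil\le M,\qquad\text{where }c=2\ln(2|\mathcal A|).
$$
At the start of a block, merge if possible. Otherwise, with probability $1/b$, *explore*: take uniformly random safe actions throughout the block, and merge as soon as the two states coincide. With the remaining probability, run a fresh tracker from $(Q_j)$ during the block.

Consider a block that begins without a merge. Call it *open* if some safe action sequence leads from the current state to the state of the expert at some time in the block. Whether this is so is determined by the input and the past, and is independent of the decision to explore.

In a block that is not open, the states safely reachable from the current state lie in $B_t\setminus\{g_t\}$, which has at most $j$ elements. By $(Q_j)$, the conditional expected excess loss of the block is at most $1+O(\rho_j(b))$, where the 1 pays for exploration.

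An open block has excess loss at most $b$, and it leads to a merge with conditional probability at least $|\mathcal A|^{-b}/b$. The expected number of open blocks is thus at most $b|\mathcal A|^b$. Altogether,
$$
\mathbb ED_m\le O\bigg(\frac{M}{\sqrt{\Lambda_{j-2}(b)}}\bigg)+b^2|\mathcal A|^b .
$$
By (1), $\Lambda_{j-1}(M)=\Lambda_{j-2}(1+\ln M)\le c\Lambda_{j-2}(b)$, so the first term is $O(\rho_{j+1}(M))$. Since $|\mathcal A|^b\le|\mathcal A|\sqrt{eM}$, so is the second.

*The case $j=1$.* Put $\varepsilon=1/\sqrt M$ and proceed in phases. At the start of a phase, merge if possible. Otherwise simulate a fresh tracker from $(Q_1)$, and in each round replace its action, with probability $\varepsilon$, by a uniformly random safe action. The phase ends with the first round in which the safe actions at the current state lead to two different states.

Before that round the trajectory does not depend on the actions. Hence the simulated tracker stays in the true state, and the length $l$ of the phase is determined by the input and the starting state. By $(Q_1)$, the conditional expected excess loss of the phase is at most $O(1)+\varepsilon l$.

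By 2-narrowness, one of the two possible states at the end of a completed phase is the state of the expert. It is reached with probability at least $\varepsilon/|\mathcal A|$. The expected number of phases is therefore at most $1+|\mathcal A|/\varepsilon$, and
$$
\mathbb ED_m\le\varepsilon M+O(1/\varepsilon)=O(\sqrt M)=O(\rho_2(M)).
$$
■

**Theorem 6** *A weakly synchronizable system of width at most $w$ is synchronizable at rate $\rho_w$, with a constant that depends only on $w$, $|\mathcal S|$ and $|\mathcal A|$.*

**Proof** On a 1-narrow input we have $s=g$, so merging at once proves $(P_1)$. Lemmas 4 and 5 give $(Q_1),(P_2),\dots,(P_w),(Q_w)$ in turn. Each $B_t$ lies in one layer, so $(Q_w)$ applies to every input. ■

## 5. From Synchronization to Regret

A forecaster that changes experts must start a new tracker, and the cost of that tracker depends on how long it runs. To lose only a constant factor, we need a switching rule that exploits this dependence. We use the work function rule of Borodin et al. (1992) on two points, with a random threshold. Connections between such rules and prediction with experts were studied by Blum and Burch (2000).

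Let $\ell_{1,t},\ell_{2,t}\in[0,1]$ be the losses of two experts, each in its own state, and let $c>0$. Define $W_0(1)=W_0(2)=0$ and
$$
W_t(i)=\min\{W_{t-1}(i)+\ell_{i,t},\ W_{t-1}(i')+\ell_{i',t}+c\},
$$
where $i'$ is the expert other than $i$. Thus $W_t(i)$ is the least cost of a sequence of experts $i_1,\dots,i_{t+1}$ with $i_{t+1}=i$, if round $r\le t$ costs $\ell_{i_r,r}$ and each switch costs $c$. In particular, $|W_t(1)-W_t(2)|\le c$.

For fixed $n$, put $\Phi(c)=\min_iW_n(i)$. This is a minimum of finitely many affine functions of $c$, and it is at most the cumulative loss of the better expert. The *threshold rule* starts with expert 1, and switches from $i$ to $i'$ after round $t$ whenever $W_t(i)=W_t(i')+c$.

**Lemma 7** *Let $k$ be the number of switches made by the threshold rule after rounds $1,\dots,n$. The total loss of the experts it selects in these rounds is at most $\Phi(c)+c+(c+1)k$. If $\Phi$ is differentiable at $c$, then $k\le\Phi'(c)+1$.*

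**Proof** Suppose that $i$ is selected in round $t$. If no switch follows, the second term in the definition of $W_t(i)$ cannot attain the minimum, so $W_t(i)=W_{t-1}(i)+\ell_{i,t}$. If a switch follows, then
$$
W_t(i')=W_t(i)-c\ge W_{t-1}(i)+\ell_{i,t}-1-c .
$$
Summing over $t$ and using $W_n(i)\le\Phi(c)+c$ gives the first statement.

Let the $r$-th switch be from $i$ to $i'$, after round $t_r$. We claim that $W_{t_r}(i')$ is attained by a sequence with at least $r-1$ switches, and $W_{t_r}(i)$ by one with at least $r$. The first assertion implies the second, since $W_{t_r}(i)=W_{t_r}(i')+c$: changing the last entry of the sequence from $i'$ to $i$ must add a switch. The first assertion is trivial for $r=1$.

For the induction step, take an optimal sequence for $W_{t_{r+1}}(i)$. Replace its first $t_r+1$ entries by the optimal sequence of the claim that has the same last entry. If that entry is $i$, there are already $r$ switches. If it is $i'$, there are at least $r-1$, and another comes later. This proves the claim.

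The same replacement at time $t_k$ shows that $\Phi(c)$ is attained by a sequence with at least $k-1$ switches. At a point of differentiability, every optimal sequence has exactly $\Phi'(c)$ switches. ■

The resulting forecaster is shown in Figure 2.

> **SYNCHRONIZING FORECASTER FOR TWO EXPERTS**
>
> **Parameters:** $M\in\mathbb N^+$, $\kappa\ge1$, $\beta\in(1/2,1)$.
>
> **Initialization:** put $H=2\kappa M^\beta$ and $\theta=1-1/(2\beta)$. Draw $U$ uniformly from $(0,1)$ and put $c=HU^{1+\theta}$. Start a tracker from the current state to that of expert 1.
>
> For each round $t=1,\dots,M$,
>
> (a) play the action of the current tracker;
>
> (b) observe the losses of the experts and compute $W_t(1)$ and $W_t(2)$;
>
> (c) if the threshold rule switches, start a fresh tracker from the current state to that of the newly selected expert.

Figure 2: The forecaster for two experts.

**Lemma 8** *Suppose that the trackers satisfy $\mathbb ED_m\le\kappa m^\beta$ for all $m\le M$. Start the forecaster of Figure 2 in any state of the core, and the two experts in any states of the same layer. Then, for all $n\le M$,*
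$$
\mathbb ER_n\le\frac{4\kappa M^\beta}{(\beta-1/2)^2}.
$$

**Proof** Given $c$, the switching times are determined by the input. At most $k+1$ trackers run, for a total of $n$ rounds. By concavity, their expected excess losses sum to at most $\kappa M^\beta(k+1)^{1-\beta}$. Also $k\le M^\beta k^{1-\beta}$. Lemma 7 and $c\le H$ give, for almost every $c$,
$$
\begin{aligned}
\mathbb E[\widehat L_n\mid c]&\le\Phi(c)+c+ck+H(k+1)^{1-\beta}\\
&\le\Phi(c)+c\Phi'(c)+4H+H\Phi'(c)^{1-\beta}.
\end{aligned}
$$
Put $\alpha=(1-\beta)/\beta=1-2\theta$. For every $y\ge0$,
$$
Hy^{1-\beta}\le\theta cy+H\Big(\frac H{\theta c}\Big)^\alpha,
$$
because $Hy^{1-\beta}>\theta cy$ implies $y^\beta<H/(\theta c)$. We apply this with $y=\Phi'(c)$ and average over $c$. The distribution of $c$ was chosen so that
$$
\mathbb E\big[\Phi(c)+(1+\theta)c\Phi'(c)\big]=\int_0^1\frac{d}{du}\Big(u\,\Phi(Hu^{1+\theta})\Big)\,du=\Phi(H)\le\min_iL_{i,n}.
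$$
Since $1-(1+\theta)\alpha\ge\theta$, we also have
$$
\mathbb E\Big(\frac H{\theta c}\Big)^\alpha=\frac{\theta^{-\alpha}}{1-(1+\theta)\alpha}\le\theta^{-2}.
$$
Hence $\mathbb ER_n\le H(4+\theta^{-2})$. The result follows from $\beta-1/2\le\theta\le1/2$. ■

We can now identify regret with the cost of synchronization.

**Theorem 9** *For every system and every regular function $\rho$, the following are equivalent.*

*(i) Some forecaster for two experts has $\mathbb ER_n=O(\rho(n))$, uniformly over inputs.*

*(ii) The system is synchronizable at rate $\rho$.*

*(iii) There is a constant $C$ such that, for every $N\ge2$, some forecaster has $\mathbb ER_n\le C\rho(n)\ln N$ for all $n$ and all inputs.*

*If the system is synchronizable at rate $\sqrt n$, then (iii) holds with $\sqrt n(1+\ln n)^2$ in place of $\rho(n)$.*

**Proof** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 2. Assume (ii). By (2), Lemma 8 applies with some $\kappa\ge1$ for which $\kappa M^\beta=O(\rho(M))$. Restart its forecaster in epochs of lengths $M=1,2,4,\dots$. The sum over epochs of the loss of the better expert in each epoch is at most the total loss of either expert. Using (2) again, we obtain
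$$
\mathbb ER_n=O\Big(\sum_{i:\,2^i\le n}\rho(2^i)\Big)=O(\rho(n))
$$
for two experts. For synchronization at rate $\sqrt n$, use instead a constant $\kappa$ and $\beta=1/2+1/(3+\ln M)$. Then $M^\beta\le e\sqrt M$, and the sum over epochs is $O(\sqrt n(1+\ln n)^2)$.

For $N$ experts we use the standard tournament construction. Place the experts at the leaves of a binary tree of depth $\lceil\log_2N\rceil$. At each internal node, simulate an independent forecaster for two experts, with the actions of the children as advice. Play the action of the root. Conditioning on the actions of the children shows that the expected loss of a node exceeds that of either child by at most the bound for two experts. Sum along the path to the best expert. ■

The main theorem combines the preceding results.

**Theorem 10** *For a system of width at most $w$, where $w\ge2$, the following are equivalent.*

*(a) The system is learnable.*

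*(b) It is weakly synchronizable.*

*(c) It is synchronizable at rate $\rho_w$.*

*(d) For every $N$ there is a Hannan consistent forecaster for $N$ experts.*

*Suppose that these conditions hold and $w\ge3$. Then for every $N\ge2$ there is a forecaster such that, for all inputs and all $n$,*
$$
\mathbb ER_n\le\frac{C\,n\ln N}{\sqrt{\Lambda_{w-2}(n)}},
$$
*and there is a forecaster with $\limsup_nR_n/\rho_w(n)\le C$ almost surely on every input. If they hold and $w=2$, there is a forecaster with $\mathbb ER_n\le C\sqrt n(1+\ln n)^2\ln N$. The constant $C$ depends only on $w$, $|\mathcal S|$ and $|\mathcal A|$.*

**Proof** Fatou's lemma shows that (d) implies (a). Theorems 2 and 6 show that (a) implies (b) and (b) implies (c). The bounds in expectation follow from Theorem 6 and the proof of Theorem 9. It remains to derive the almost sure bound from (c). This also gives (d), since for $w=2$ we may use the rate $\rho_3\ge\rho_2$.

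Let $w\ge3$. We use the segmentation method of György et al. (2010), with trackers in place of copying. Epoch $k=0,1,\dots$ consists of $b=2^k$ segments, each of length $b$. In each epoch, run the exponentially weighted average forecaster afresh on the segment losses of the experts, divided by $b$. For each segment, draw an expert from the current weights and run a fresh tracker to that expert.

For losses in $[0,1]$ and learning rate $\sqrt{8\ln N/b}$, the weighted average has regret at most $\sqrt{(b/2)\ln N}$ after any number $r\le b$ of steps (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Thus the conditional expected losses of the first $r$ segments sum to at most the loss of the best expert on them, plus
$$
b^{3/2}\sqrt{\ln N}+O(b\rho_w(b)).
$$
By the maximal form of the Hoeffding–Azuma inequality, the probability that the actual sum exceeds this sum of conditional expectations by more than $b^{3/2}\sqrt k$, for some $r\le b$, is at most $e^{-2k}$. Almost surely this happens in only finitely many epochs. An unfinished segment costs at most $b$.

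By (1), $\Lambda_{w-2}(b^2)\le2\Lambda_{w-2}(b)$, and so $b\rho_w(b)\le\sqrt2\rho_w(b^2)$. The epochs begun by time $n$ have $4^k\le3n$. Summing over them gives, almost surely,
$$
R_n\le O(\rho_w(n))+O\big(n^{3/4}\sqrt{\ln(Nn)}\big)+Y
$$
for a finite random variable $Y$. The last two terms are $o(\rho_w(n))$. ■

The assumption that the horizon is unknown matters, because sublinear regret for each given horizon does not imply learnability. The following example is a version of the hide-or-run game, see de Alfaro et al. (2007).

**Example 2** *Actions and outcomes are bits. The first round is free. It leads to a good absorbing state of loss 0 if $a=x$, and otherwise to a waiting state of loss 1 per round. While waiting, $(a,x)=(0,0)$ changes nothing, $(1,1)$ leads to a bad absorbing state of loss 1 per round, and the other two pairs lead to the good state. A forecaster that knows $n$ and plays 1 with probability $1/\sqrt n$ has expected loss at most $2\sqrt n$.*

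*However, the system is not learnable. One of the two constant experts has loss 0, and a suitable $x_1$ makes the forecaster wait with probability at least $1/2$. Continue with zeros. If the forecaster never plays 1 while waiting, its regret is linear. Otherwise, put the outcome 1 in a round where it does so with positive probability, and its expected regret is again linear.*

## 6. The Slowest Learnable Systems

We show that both the number of logarithms and the square root in Theorem 10 are optimal. Fix $w\ge3$ and put $d=w-1$. We describe the system in its original form, without recording layers.

The states are $0,1,\dots,d$ and $1',\dots,(d-1)'$, with $s_0=0$. The actions are 0 and 1. The outcomes are the *bits* $0,1$, the *coins* $\mathsf c_0,\mathsf c_1$, and the *resets* $\mathsf r_1,\dots,\mathsf r_{d-1}$. They act as follows when action $a$ is played.

- A coin $\mathsf c_y$ leaves a primed state unchanged if $a=y$, and sends it to 0 otherwise. It does not affect unprimed states.
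- Every outcome other than a coin first *promotes* a primed state $j'$ to $j+1$. It then acts by one of the next two rules.
- The reset $\mathsf r_j$ sends the states $0,\dots,j$ to $j'$, and leaves higher states unchanged.
- A bit $y$ causes loss 1 in state 0 if $a\ne y$, and moves state 0 to 1 if $a=y=1$. It does not affect other states.

There are no other losses. Thus the states 0 and 1 form the game of Example 1. The adversary can return the forecaster to 0 by a reset followed by coins, but a forecaster that guesses all the coins escapes every later reset of the same or lower index.

A primed state $j'$ is reachable only if the last outcome other than a coin was $\mathsf r_j$. In that case $\mathcal S_t\subseteq\{0,j',j+1,\dots,d\}$. Otherwise $\mathcal S_t\subseteq\{0,\dots,d\}$. The width is therefore at most $d+1=w$.

**Lemma 11** *This system is learnable.*

**Proof** We construct a forecaster whose expected loss is $o(n)$ on every outcome sequence. For $\varepsilon\in(0,1]$, consider the strategy that plays 1 with probability $\varepsilon$ in state 0, and plays uniformly at random elsewhere. Call a round a *miss* if the state is 0, the action is 0, and the outcome is the bit 1. The expected loss over $m$ rounds is at most $\varepsilon m$ plus the expected number of misses.

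Let $\mu_j(m)$ be the largest expected number of misses in $m$ rounds, over all starting states and all sequences containing no $\mathsf r_i$ with $i\ge j$. We show by induction that $\mu_j(m)=o(m)$ for $j=1,\dots,d$. Without resets, each bit 1 seen in state 0 leads permanently to state 1 with probability $\varepsilon$. Thus $\mu_1(m)\le1/\varepsilon$.

Assume the claim for $j<d$. Given $\eta>0$, choose $b$ such that $\mu_j(l)\le\eta l$ for $l>b$. Take a sequence of length $m$ containing no $\mathsf r_i$ with $i>j$, and split it into pieces at the occurrences of $\mathsf r_j$. The pieces longer than $b$ contribute at most $\eta m$ expected misses.

Consider a piece of length at most $b$ lying between two occurrences of $\mathsf r_j$. The strategy begins it either in $j'$ or in an unprimed state above $j$. In the latter case it never misses again. In the former case, with probability at least $2^{-b}$, it guesses all the coins at the beginning of the piece and is promoted to $j+1$. The expected number of such pieces begun in $j'$ is therefore at most $2^b$. Allowing for the first and last pieces,
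$$
\mu_{j+1}(m)\le\eta m+b(2^b+2),
$$
which completes the induction.

Consequently, for each $i\ge1$ there is an $m_i$ such that the strategy with $\varepsilon=1/i$ has expected loss at most $2m_i/i$ over any $m_i$ rounds, from any state. In stage $i$, use this strategy for $i\,m_{i+1}$ blocks of length $m_i$. The average expected loss over completed blocks tends to zero. An unfinished block in stage $i+1$ is at most a fraction $1/i$ of the elapsed time. ■

**Theorem 12** *For every $w\ge3$ there are a constant $c_w>0$ and a learnable system of width at most $w$, with $2w-2$ states, two actions and finitely many outcomes, that has the following property. For every $n\ge3$ and every forecaster, even one that knows $n$, some outcome sequence gives*
$$
\mathbb ER_n\ge\frac{c_w\,n}{\sqrt{\Lambda_{w-2}(n)}}
$$
*against the two experts that always play 0 and always play 1.*

**Proof** We use the system above. Let $k=\big\lceil\sqrt{2\Lambda_{d-1}(n)}\big\rceil\ge2$. Define random words $Z_1,\dots,Z_d$ of deterministic lengths $n_1,\dots,n_d$ as follows.

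The word $Z_1$ consists of $k^2$ independent bits, each equal to 1 with probability $1/k$. The word $Z_{j+1}$ consists of $2^{n_j-1}$ independent copies of $Z_j$. Between consecutive copies we insert $\mathsf r_j$ followed by $n_j$ independent fair coins. Each $Z_j$ begins and ends with a bit, and contains only resets of index less than $j$.

We have $n_1\ge2\Lambda_{d-1}(n)$ and $n_{j+1}\ge2^{n_j}$. Since $4^{\Lambda_{i+1}(n)}\ge e^{\Lambda_{i+1}(n)}=e\Lambda_i(n)$, induction gives $n_j\ge2\Lambda_{d-j}(n)$. In particular, $n_d\ge n$.

We claim that any forecaster starting $Z_j$ in state 0 ends it in $\{0,\dots,j\}$, and that for every $t\le n_j$ its expected loss over the first $t$ rounds is at least
$$
\frac{t}{4\cdot6^{j-1}k}. \tag{4}
$$

Let $j=1$. The statement about the final state is clear. Let $q$ be the probability of leaving state 0 within $t$ rounds. Each round begun in state 0 has conditional expected loss at least $1/k$. So if $q\le1/2$, the expected loss is at least $t/(2k)$. If $q>1/2$, note that the expected number of times that 1 is played in state 0 equals $kq$. Each such play has conditional expected loss $1-1/k\ge1/2$, so the total is at least $k/4\ge t/(4k)$.

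Assume the claim for $j$. A copy of $Z_j$ begun in state 0 ends in $\{0,\dots,j\}$. The following reset and coins return the forecaster to 0, except with probability $2^{-n_j}$. In the exceptional case it is promoted to $j+1$ and stays there for the rest of $Z_{j+1}$. This proves the statement about the final state.

By the union bound, each copy is begun in state 0 with probability at least $1/2$, and this event is independent of the copy. Among the first $t$ rounds of $Z_{j+1}$, at least $t/3$ belong to copies of $Z_j$. Applying (4) to each complete copy, and to the initial part of an unfinished one, proves the claim for $j+1$.

Finally, present $\mathsf r_{d-1}$, one fair coin, and the first $n-2$ outcomes of $Z_d$. One of the two experts guesses the coin, is promoted to $d$, and has total loss zero. The forecaster begins $Z_d$ in state 0 with probability $1/2$. By (4), its expected regret, averaged over the random outcomes, is at least
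$$
\frac{n-2}{8\cdot6^{d-1}k}.
$$
Some fixed sequence attains this bound. Since $d-1=w-2$ and $k\le2\sqrt{2\Lambda_{w-2}(n)}$, the theorem follows. ■

**Remark 13** *(i) For fixed $N\ge2$ and $w\ge3$, Theorems 10 and 12 determine how many rounds may be needed to guarantee average expected regret $\varepsilon$ in a learnable system of width at most $w$. The answer is a tower of $w-2$ exponentials with $\Theta(1/\varepsilon^2)$ on top.*

*(ii) The width is at most the number of states. Hence, for even $q\ge4$, the number of logarithms in the slowest rate of a learnable system with $q$ states lies between $q/2-1$ and $q-2$.*

## 7. Conclusions

For known deterministic systems with finitely many states and actions, an oblivious adversary, and an unknown horizon, synchronization is exactly what Hannan consistency against finite classes of experts requires. For regular rates, its cost also determines the attainable regret. Any sublinear guarantee against two experts, even one that is not uniform over inputs, improves to a uniform guarantee against any finite class. The slowest possible rate at width $w\ge3$ is of order $n/\sqrt{\log^{(w-2)}n}$.

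Our trackers are obtained by compactness, and we make no claim of computational efficiency. The results do not cover infinite classes of experts, such as the constant-threshold strategies of György et al. (2010). It also remains open whether a similar gap holds for forecasters that know the horizon. As Example 2 shows, such forecasters can profit from small risks that a Hannan consistent forecaster must never take.
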